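# A LEAST SQUARES PROOF OF THE EFFICIENT SCORE FORMULA FOR DATA MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Robins, Rotnitzky and Zhao (1994) expressed the efficient score of a semiparametric model with missing data through an operator equation in the full data model. A short proof is given of their theorem, as formulated by Yu and Nan (2006). The assumptions are unchanged: data are missing at random in an arbitrary pattern, and the probability of a complete case is bounded away from zero. The proof solves one least squares problem for two responses. An inverse probability weighted response inverts the information operator and equates the two forms of the efficient score. The ordinary score, taken as the response, gives the efficient score and the unique solution of the operator equation. The formulas for monotone missingness and two-phase designs follow without series expansion or induction.

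*Key words and phrases:* Efficient score, information operator, inverse probability weighting, least squares, missing at random, normal equation, tangent space.

## 1. Introduction

Many calculations of information bounds with incomplete data start from a theorem of Robins, Rotnitzky and Zhao (1994, Proposition 8.1) (hereafter RRZ), which builds on Robins and Rotnitzky (1992) (hereafter RR). It applies when data are missing at random (MAR) and complete cases have probability bounded away from zero. The theorem writes the efficient score in two ways, as a conditional expectation and as an augmented inverse probability weighted function. Both depend on a single function of the full data, determined by an operator equation. Yu and Nan (2006) (hereafter YN) state the result as their Theorem 3.1 and outline a proof, with details in Yu and Nan (2005). Other accounts are in Tsiatis (2006, Chapters 10 and 11) and, for two-phase designs, Nan, Emond and Wellner (2004) (hereafter NEW). See also van der Vaart (1998, pp.379-383) and van der Laan and Robins (2003).

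The proofs that we know divide the work into four tasks.

1. Describe all observed data estimating functions, and locate the efficient score among them (YN, Proposition 5.1; NEW, Propositions 2.1 and 2.2).
2. Invert the information operator (Yu and Nan (2005), Lemmas 4.1 and 4.2; Tsiatis (2006), Lemma 10.5, by successive approximation).
3. Show that the two forms agree (RRZ, Lemma A.3; Tsiatis (2006), Theorem 10.6).
4. Show that the operator equation has only one solution.

Our purpose is to show that the first task can be omitted, and that the other three follow from one elementary lemma on least squares. The main point is to project the inverse probability weighted function onto the range of the score operator at the start, before any inverse is known to exist. The coefficient in this regression is the required inverse, and the fitted value is the augmented function. The operator equation is the normal equation of a second regression, so it needs no uniqueness argument of its own.

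The theorem and the separate ingredients are not new; the contribution is this way of combining them. Closedness of the range of the score operator is in RR and RRZ, and is stated as Lemma 2.2 of NEW, from which we also take the numbering of the lemmas of RRZ. The identity (3.1) below goes back to Horvitz and Thompson (1952). YN use it, and they also write the efficient score as the image of a corrected full data score. Normal equations for score operators are classical; see Begun, Hall, Huang and Wellner (1983), van der Vaart (1991), and Bickel, Klaassen, Ritov and Wellner (1993) (hereafter BKRW). We prove each of these facts where it is needed. From Hilbert space theory we use only the projection theorem.

We describe the model in Section 2. In Section 3 we prove the theorem for arbitrary missingness, and then treat monotone missingness and two-phase designs. The three theorems carry the same numbers as in YN. Section 4 has some remarks, and the Appendix contains the standard calculation of scores.

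## 2. Missing Data Models

### 2.1. The model

The full data $X=(X_1,\ldots,X_m)$ have distribution $Q$, with density $q=q_{\theta,\eta}$ relative to a product of $\sigma$-finite measures. The parameter of interest $\theta$ is finite dimensional, and the nuisance parameter $\eta$ is arbitrary. We observe $(R,X_{(R)})$, where $R\in\{0,1\}^m$ and $X_{(r)}$ lists the coordinates $X_j$ with $r_j=1$. Write $\mathbf 1_k$ for the pattern of $k$ ones followed by $m-k$ zeros, so that $R=\mathbf 1_m$ marks a complete case.

The two assumptions are MAR,
$$P(R=r\mid X)=\pi(r,X_{(r)})\equiv\pi(r),\tag{2.1}$$
and, for some constant $\sigma$,
$$\pi(\mathbf 1_m)\ge\sigma>0.\tag{2.2}$$
The mechanism $\pi$ is a parameter distinct from $(\theta,\eta)$. It may be known, or may range over any family of MAR mechanisms.

Let $q_r$ be the marginal density of $X_{(r)}$. The pair $(R,X)$ has density $\pi(r)q(x)$, so the distribution $P$ of the observed data has density
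$$p_{\theta,\eta,\pi}(r,x_{(r)})=\pi(r)\,q_r(x_{(r)}).\tag{2.3}$$
Given the observed data, the missing coordinates have density $q/q_r$. In particular,
$$E\{g(X)\mid R=r,X_{(r)}\}=E\{g(X)\mid X_{(r)}\}.\tag{2.4}$$

### 2.2. Scores and tangent spaces

Let $L_2^0(Q)$ and $L_2^0(P)$ be the Hilbert spaces of mean zero, square integrable functions of the full and the observed data. Orthogonal projection is denoted by $\Pi$. As in BKRW, a path of densities $f_\lambda$ has score $s$ if
$$\lambda^{-1}\big(\sqrt{f_\lambda}-\sqrt{f_0}\big)\to\tfrac12\,s\sqrt{f_0}\quad\text{in }L_2\text{ as }\lambda\to0.$$

The full data model is taken to have a score $\dot l^0_\theta$ for $\theta$, and $\dot l_\theta$ is the corresponding score of (2.3). The tangent space $\dot{\mathcal Q}_\eta$ is the closed linear span of the full data scores along paths in $\eta$, and $\dot{\mathcal P}_\eta$ is that of the observed data scores along the same paths. Paths in $\pi$ give $\dot{\mathcal P}_\pi$, which is $\{0\}$ if $\pi$ is known. As usual, $\dot{\mathcal P}_{\eta,\pi}$ is the closed linear span of $\dot{\mathcal P}_\eta$ and $\dot{\mathcal P}_\pi$. (Appendix A.2 shows that admitting further paths does not change the result.)

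The efficient scores for the full and the observed data are
$$l^{*0}_\theta=\Pi(\dot l^0_\theta\mid\dot{\mathcal Q}_\eta^\perp),\qquad l^*_\theta=\Pi(\dot l_\theta\mid\dot{\mathcal P}_{\eta,\pi}^\perp).\tag{2.5}$$
All operations act on one component at a time, so we may write as if $\theta$ were a scalar.

## 3. Main Results

**Definition 3.1.** The linear maps $\mathbf A$ and $\mathbf U$ from $L_2^0(Q)$ to $L_2^0(P)$ are
$$\mathbf Ag=E(g\mid R,X_{(R)}),\qquad \mathbf Uh=\frac{I(R=\mathbf 1_m)}{\pi(\mathbf 1_m)}\,h.$$

Both are bounded, since $\|\mathbf Ag\|\le\|g\|$ and $\|\mathbf Uh\|^2=E\{h^2/\pi(\mathbf 1_m)\}\le\|h\|^2/\sigma$. For $b\in L_2^0(P)$ we have $E(b\,\mathbf Ag)=E(bg)=E\{E(b\mid X)g\}$, so the adjoint of $\mathbf A$ is $\mathbf A^{\mathrm T}b=E(b\mid X)$. Its null space $\mathcal N(\mathbf A^{\mathrm T})$ is therefore the orthogonal complement of the range of $\mathbf A$.

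The link between the two models is the usual one.

**Lemma 3.1.** *Under (2.1), $\dot l_\theta=\mathbf A\dot l_\theta^0$, the space $\dot{\mathcal P}_\eta$ is the closure of $\mathbf A\dot{\mathcal Q}_\eta$, and $\dot{\mathcal P}_\pi\subset\mathcal N(\mathbf A^{\mathrm T})$.*

This is obtained by differentiating (2.3) and the identity $\sum_r\pi(r)=1$. Appendix A.1 carries out the differentiation in quadratic mean.

Complete cases supply two further facts. The weight in $\mathbf U$ has conditional mean one given $X$, so
$$\mathbf A^{\mathrm T}\mathbf Uh=h.\tag{3.1}$$
Also, $\mathbf Ag=g$ when $R=\mathbf 1_m$, so
$$\|\mathbf Ag\|^2\ge E\{I(R=\mathbf 1_m)g^2\}\ge\sigma\|g\|^2.\tag{3.2}$$
Thus $\mathbf A$ behaves like a design matrix of full column rank, and we can regress on it.

**Lemma 3.2.** *Assume (2.2). Let $\mathcal S$ be a closed subspace of $L_2^0(Q)$, and let $b\in L_2^0(P)$. Then $\mathbf A\mathcal S$ is closed, and exactly one $g\in\mathcal S$ satisfies the normal equation*
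$$\mathbf A^{\mathrm T}(b-\mathbf Ag)\perp\mathcal S.\tag{3.3}$$
*For this $g$, we have $\mathbf Ag=\Pi(b\mid\mathbf A\mathcal S)$.*

**Proof.** If $g_n\in\mathcal S$ and $\mathbf Ag_n$ converges, then $g_n$ is Cauchy by (3.2), so $\lim\mathbf Ag_n=\mathbf A(\lim g_n)\in\mathbf A\mathcal S$. Hence $\mathbf A\mathcal S$ is closed. By (3.2) again, $\mathbf A$ is one-to-one, so $\Pi(b\mid\mathbf A\mathcal S)=\mathbf Ag$ for exactly one $g\in\mathcal S$. This equality means that $b-\mathbf Ag\perp\mathbf A\mathcal S$, which is (3.3). ∎

### 3.1. Arbitrary missingness

**Theorem 3.1.** *Assume (2.1) and (2.2). Then $\mathbf A^{\mathrm T}\mathbf A$ is invertible on $L_2^0(Q)$, the equation*
$$\Pi\big((\mathbf A^{\mathrm T}\mathbf A)^{-1}h\,\big|\,\dot{\mathcal Q}_\eta^\perp\big)=l_\theta^{*0}\tag{3.4}$$
*has exactly one solution $h=h^0$ in $\dot{\mathcal Q}_\eta^\perp$, and*
$$l_\theta^*=\mathbf Uh^0-\Pi\big(\mathbf Uh^0\,\big|\,\mathcal N(\mathbf A^{\mathrm T})\big)=\mathbf A(\mathbf A^{\mathrm T}\mathbf A)^{-1}h^0.\tag{3.5}$$

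**Proof.** *First regression.* For any $h\in L_2^0(Q)$, apply Lemma 3.2 with $b=\mathbf Uh$ and $\mathcal S=L_2^0(Q)$. By (3.1), the normal equation is $\mathbf A^{\mathrm T}\mathbf Ag=h$. It has exactly one solution, so $\mathbf A^{\mathrm T}\mathbf A$ is invertible. The fitted value $\mathbf Ag$ is the projection of $\mathbf Uh$ onto the range of $\mathbf A$, that is,
$$\mathbf A(\mathbf A^{\mathrm T}\mathbf A)^{-1}h=\mathbf Uh-\Pi\big(\mathbf Uh\,\big|\,\mathcal N(\mathbf A^{\mathrm T})\big).\tag{3.6}$$

*Second regression.* By (2.5), equation (3.4) says that
$$h=\mathbf A^{\mathrm T}\mathbf A(\dot l_\theta^0-g)\quad\text{for some }g\in\dot{\mathcal Q}_\eta.$$
Such an $h$ lies in $\dot{\mathcal Q}_\eta^\perp$ if and only if $g$ satisfies (3.3) with $b=\mathbf A\dot l^0_\theta=\dot l_\theta$ and $\mathcal S=\dot{\mathcal Q}_\eta$. Exactly one $g$ does, so $h^0$ exists and is unique. The residual
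$$\dot l_\theta-\mathbf Ag=\mathbf A(\mathbf A^{\mathrm T}\mathbf A)^{-1}h^0$$
is orthogonal to $\mathbf A\dot{\mathcal Q}_\eta=\dot{\mathcal P}_\eta$. It lies in the range of $\mathbf A$, so it is also orthogonal to $\dot{\mathcal P}_\pi\subset\mathcal N(\mathbf A^{\mathrm T})$. Since $\mathbf Ag\in\dot{\mathcal P}_{\eta,\pi}$, the residual is $l_\theta^*$, and (3.6) gives (3.5). ∎

**Remark.** The inverse is bounded: if $\mathbf A^{\mathrm T}\mathbf Ag=h$, then $\sigma\|g\|^2\le\|\mathbf Ag\|^2=E(gh)$, so $\|g\|\le\|h\|/\sigma$. The functions in the theorem also have a direct meaning. By (3.5), $h^0=E(l_\theta^*\mid X)$, and $(\mathbf A^{\mathrm T}\mathbf A)^{-1}h^0$ is the value that $l_\theta^*$ takes on a complete case.

### 3.2. Monotone missingness

Suppose that $R\in\{\mathbf 1_1,\ldots,\mathbf 1_m\}$. Put $R_0=\bar\pi_0=1$ and, for $1\le k\le m$,
$$\pi_k=P(R_k=1\mid R_{k-1}=1,X_{(\mathbf 1_{k-1})}),\qquad\bar\pi_k=\pi_1\cdots\pi_k,$$
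where $X_{(\mathbf 1_0)}$ is empty.

**Theorem 3.2.** *Assume (2.1), (2.2) and monotone missingness. Then the equation*
$$\Pi\Big(\frac{h}{\bar\pi_m}-\sum_{k=1}^m\frac{1-\pi_k}{\bar\pi_k}E(h\mid X_{(\mathbf 1_{k-1})})\,\Big|\,\dot{\mathcal Q}_\eta^\perp\Big)=l_\theta^{*0}\tag{3.7}$$
*has exactly one solution $h=h^0$ in $\dot{\mathcal Q}_\eta^\perp$, and*
$$l_\theta^*=\frac{R_m}{\bar\pi_m}h^0-\sum_{k=1}^m\frac{R_k-\pi_kR_{k-1}}{\bar\pi_k}E(h^0\mid X_{(\mathbf 1_{k-1})}).\tag{3.8}$$

YN obtain the inverse in this case from a Neumann series and induction. It can instead be checked directly with martingale differences, a familiar device for monotone data (see, e.g., van der Laan and Robins (2003) and van der Vaart (2004)).

**Proof.** By (2.1) and (2.2), $w_k\equiv P(R_k=1\mid X)=1-\sum_{j=1}^{k-1}\pi(\mathbf 1_j)$ is a function of $X_{(\mathbf 1_{k-1})}$ and is at least $\sigma$. Hence $\pi_k=w_k/w_{k-1}$, with $w_0=1$, and so $\bar\pi_k=w_k$.

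For $h\in L_2^0(Q)$, let $h_k=E(h\mid X_{(\mathbf 1_k)})$ and $d_k=(h_k-h_{k-1})/\bar\pi_k$. Then $h_0=0$ and $h_m=h$. Each $d_k$ is a square integrable function of $X_{(\mathbf 1_k)}$ with conditional mean zero given $X_{(\mathbf 1_{k-1})}$. By (2.4), $\mathbf Ad_k=R_kd_k$, and therefore $\mathbf A^{\mathrm T}\mathbf Ad_k=\bar\pi_kd_k=h_k-h_{k-1}$. Summing over $k$ gives
$$(\mathbf A^{\mathrm T}\mathbf A)^{-1}h=\sum_{k=1}^m\frac{h_k-h_{k-1}}{\bar\pi_k},\qquad\mathbf A(\mathbf A^{\mathrm T}\mathbf A)^{-1}h=\sum_{k=1}^m\frac{R_k(h_k-h_{k-1})}{\bar\pi_k}.$$
Now use
$$\sum_{k=1}^mc_k(h_k-h_{k-1})=c_mh-\sum_{k=1}^m(c_k-c_{k-1})h_{k-1}.$$
With $c_k=1/\bar\pi_k$, (3.4) becomes (3.7). With $c_k=R_k/\bar\pi_k$, (3.5) becomes (3.8). ∎

### 3.3. Two-phase sampling designs

**Theorem 3.3.** *Assume (2.1) and (2.2), and let $R\in\{\mathbf 1_t,\mathbf 1_m\}$ for a fixed $t$ with $1\le t<m$. Then the equation*
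$$\Pi\Big(\frac{h}{\pi(\mathbf 1_m)}-\frac{1-\pi(\mathbf 1_m)}{\pi(\mathbf 1_m)}E(h\mid X_{(\mathbf 1_t)})\,\Big|\,\dot{\mathcal Q}_\eta^\perp\Big)=l_\theta^{*0}$$
*has exactly one solution $h=h^0$ in $\dot{\mathcal Q}_\eta^\perp$, and*
$$l_\theta^*=\frac{R_m}{\pi(\mathbf 1_m)}h^0-\frac{R_m-\pi(\mathbf 1_m)}{\pi(\mathbf 1_m)}E(h^0\mid X_{(\mathbf 1_t)}).$$

**Proof.** For $k\ne t+1$ we have $\pi_k=1$ and $R_k=R_{k-1}$, so these terms vanish from the sums in (3.7) and (3.8). In the remaining term, $R_t=1$, $R_{t+1}=R_m$ and $\pi_{t+1}=\bar\pi_{t+1}=\pi(\mathbf 1_m)$. ∎

## 4. Concluding Remarks

The proof of Theorem 3.1 separates the roles of the two assumptions. MAR enters only through Lemma 3.1, where it makes the scores for $\pi$ orthogonal to the range of $\mathbf A$. This is why knowledge of $\pi$ does not affect $l^*_\theta$. Condition (2.2) makes $\mathbf U$ bounded and $\mathbf A$ bounded below. The two regressions use nothing about which incomplete patterns occur. For the same reason, they give no closed form for the inverse under nonmonotone missingness; Xu, Testa, Lei and Roeder (2025) study approximations to it.

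Condition (2.2) cannot be weakened to $\pi(\mathbf 1_m)>0$. Let $m=2$, let $X_1$ be always observed, and let $X_2$ be an independent symmetric sign. Then $\mathbf A^{\mathrm T}\mathbf A$ sends $\psi(X_1)+\phi(X_1)X_2$ to $\psi(X_1)+\pi(\mathbf 1_2)\phi(X_1)X_2$. This map is onto only if $\pi(\mathbf 1_2)$ is essentially bounded away from zero.

## Appendix. Scores in the Observed Model

### A.1. Proof of Lemma 3.1

We need a standard rule (Le Cam and Yang (1988)): if the joint densities $f_\lambda(y,z)$ have score $s$, then the marginal densities of $y$ have score $E(s\mid y)$.

To verify it, write $Nu(y)=\{\int u(y,z)^2\,dz\}^{1/2}$, where $dz$ is the dominating measure. The map $N$ preserves $L_2$ norms, and $|Nu-Nv|\le N(u-v)$. The square root $N\sqrt{f_\lambda}$ of the marginal density therefore differs by $o(\lambda)$ in $L_2$ from
$$\phi_\lambda\equiv N\big\{(1+\lambda s/2)\sqrt{f_0}\big\}=\phi_0\big\{1+\lambda E(s\mid y)+\lambda^2E(s^2\mid y)/4\big\}^{1/2}.$$
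The quotient $(\phi_\lambda-\phi_0)/\lambda$ tends to $\phi_0E(s\mid y)/2$ almost everywhere. Its absolute value is at most $N(s\sqrt{f_0})/2\in L_2$, so dominated convergence proves the rule. The argument does not need $f_\lambda$ to have total mass one.

Fix $\pi$, and let $q_\lambda$ have score $g$. Since $\sum_r\pi(r)=1$, the joint densities $\pi(r)q_\lambda(x)$ also have score $g$. Integrating out the missing coordinates, one pattern at a time, shows that the observed data score is $\mathbf Ag$. As $\mathbf A$ is linear and continuous, the first two assertions follow.

Now fix $q$, and let $p_\lambda=\pi_\lambda(r)q_r$ have score $a$. The joint density $\pi_\lambda(r)q(x)$ is $p_\lambda$ times the conditional density $q/q_r$, which is free of $\lambda$. Hence it too has score $a$. Its $X$-marginal is constant in $\lambda$, so the rule gives $E(a\mid X)=0$. Since $\mathcal N(\mathbf A^{\mathrm T})$ is a closed subspace, it contains $\dot{\mathcal P}_\pi$. ∎

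### A.2. A wider definition of the nuisance tangent space

This subsection is not needed under the usual definition in Subsection 2.2. One could instead generate $\dot{\mathcal P}_{\eta,\pi}$ from every path $p_\lambda=p_{\theta,\eta_\lambda,\pi_\lambda}$ that has a score, with no smoothness assumed of $q_\lambda=q_{\theta,\eta_\lambda}$ or of $\pi_\lambda$. We show that $l_\theta^*$ stays the same. Here (2.1) and (2.2) are understood to hold at every $x$.

Take two pairs $(q',\pi')$ and $(q'',\pi'')$, each a full data density and a MAR mechanism, with observed data densities $p'$ and $p''$. Either mechanism combined with either density gives a probability density in (2.3). Since $2\sqrt{\pi'\pi''}\le\pi'+\pi''$,
$$\begin{aligned}2\|\sqrt{p'}-\sqrt{p''}\|^2&=\sum_r\int\Big\{(\pi'+\pi'')(q'_r+q''_r)-4\sqrt{\pi'\pi''q'_rq''_r}\Big\}\\&\ge\sum_r\int(\pi'+\pi'')\big(\sqrt{q'_r}-\sqrt{q''_r}\big)^2\\&\ge\inf_x\pi''(\mathbf 1_m,x)\,\|\sqrt{q'}-\sqrt{q''}\|^2.\end{aligned}\tag{A.1}$$
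This is a quantitative form of identifiability under MAR, for which see Gill, van der Laan and Robins (1997).

Let $p_\lambda$ have score $s$. Since the range of $\mathbf A$ is closed, $s=\mathbf Ag+a$ with $g\in L_2^0(Q)$ and $a\in\mathcal N(\mathbf A^{\mathrm T})$. Choose bounded functions $\tilde g\in L_2^0(Q)$ and $b\in L_2^0(P)$. Put $\tilde a=b-\mathbf U\mathbf A^{\mathrm T}b$, using the version $\mathbf A^{\mathrm T}b=\sum_r\pi(r)b(r,x_{(r)})$. Then $\tilde a$ is a bounded function of the observed data, and $\sum_r\pi(r)\tilde a=0$ at every $x$.

For small $\lambda$, therefore, $q(1+\lambda\tilde g)$ is a density, and $\pi(1+\lambda\tilde a)$ is a MAR mechanism whose complete case probability is at least $\sigma/2$. Their observed data density is $p(1+\lambda\mathbf A\tilde g)(1+\lambda\tilde a)$, which has score $\mathbf A\tilde g+\tilde a$. Comparing this pair with $(q_\lambda,\pi_\lambda)$ in (A.1) gives
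$$\limsup_{\lambda\to0}\Big\|\frac{\sqrt{q_\lambda}-\sqrt q}{\lambda}-\frac12\tilde g\sqrt q\Big\|\le\sigma^{-1/2}\|s-\mathbf A\tilde g-\tilde a\|.$$
Let $\tilde g\to g$ in $L_2^0(Q)$ and $b\to a$ in $L_2^0(P)$. Then $\tilde a\to a$ and the right side tends to zero, so $q_\lambda$ has score $g$.

Thus $g\in\dot{\mathcal Q}_\eta$, and $s\in\mathbf A\dot{\mathcal Q}_\eta+\mathcal N(\mathbf A^{\mathrm T})$. The residual in the proof of Theorem 3.1 is orthogonal to both summands. It is therefore the efficient score under the wider definition as well. ∎

## References

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. *Ann. Statist.* **11**, 432-452.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press, Baltimore.

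Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics* (Edited by D. Y. Lin and T. R. Fleming), 255-294. Springer, New York.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47**, 663-685.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16**, 483-520.

Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* **32**, 723-753.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. *AIDS Epidemiology - Methodological Issues* (Edited by N. Jewell, K. Dietz and V. Farewell), 297-331. Birkhäuser, Boston.

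Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846-866.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data.* Springer, New York.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality.* Springer, New York.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178-204.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

van der Vaart, A. W. (2004). On Robins' formula. *Statist. Decisions* **22**, 171-200.

Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

Yu, M. and Nan, B. (2005). Semiparametric regression models with missing data: the mathematical review and a new application. Technical Report, Department of Biostatistics, University of Michigan.

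Yu, M. and Nan, B. (2006). A revisit of semiparametric regression models with missing data. *Statist. Sinica* **16**, 1193-1212.
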